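# Resolution Capacity of High-Dimensional Harmonic Retrieval With Random Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**—How many harmonics can be resolved from an $N$-dimensional array of $M$ noisy samples? We answer this question at every fixed signal-to-noise ratio (SNR) $\rho$, in the limit $N\to\infty$ with a bounded number of samples per dimension. The harmonics are undamped, their frequencies and phases are independent and uniform, and the noise is white Gaussian. For equal powers, there is a sharp threshold at $2M\log(1+\rho)/(N\log N)$ harmonics. Below it, all but a vanishing fraction can be recovered with vanishing relative error. Above it, no estimator finds a positive fraction of them, even approximately. For finitely many power levels, we determine the limiting mutual information and, apart from boundary cases, which levels can be resolved. The answer is governed by the capacity region of the Gaussian multiple-access channel. The results extend to noisy decomposition of random complex tensors of growing order and bounded mode sizes, at ranks within a logarithmic factor of the parameter count. The estimator that attains the threshold is not claimed to be efficient.

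**Index Terms**—Channel capacity, harmonic retrieval, multidimensional signal processing, phase transitions, tensor decomposition.

## I. INTRODUCTION

Multidimensional harmonic retrieval asks for the components of a sum of $F$ complex exponentials, given $M=I_1\cdots I_N$ samples on an $N$-dimensional grid. It arises in radar and channel sounding, where hardware often keeps each $I_n$ small. The basic design question is how large $F$ can be.

Without noise, the answer is essentially known. Jiang, Sidiropoulos, and ten Berge [1] proved almost-sure identifiability up to roughly $M/2^N$ exponentials. They asked whether much more is possible in high dimensions. Massarenti and Mella [3, Th. 1.8], building on [2], proved that generic parameters are identifiable whenever $F<\lfloor M/(N+1)\rfloor$, which nearly matches the count of equations and unknowns.

These results do not say how many harmonics can be resolved at a given SNR. Stability bounds are available for separated or clustered frequencies [4]–[7]. Exact noise thresholds are known for random tensors of bounded rank [8], [9], and there are algorithms for overcomplete tensors of fixed order [10]. We know of no published sharp threshold at finite SNR, for either harmonic retrieval on a full grid or decomposition of tensors of order at least three, when the number of components is close to the parameter count.

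This paper gives such a threshold. Let $N\to\infty$ with the $I_n$ bounded. Take undamped harmonics of equal power with independent uniform frequencies and phases, in white Gaussian noise. Let $\rho$ be the fixed ratio of total signal power to noise power. We prove that the number of resolvable harmonics is asymptotically

$$F^\star=\frac{2M\log(1+\rho)}{N\log N}. \tag{1}$$

If $F/F^\star$ tends to a positive limit below one, almost all harmonics can be recovered. If the limit exceeds one, almost none can. Thus, exponentially more harmonics than in [1] can be resolved even at low SNR. On the other hand, at every fixed SNR the noiseless count overstates what is achievable by a factor of order $\log N$.

Formula (1) has a simple reading. Two harmonics are appreciably correlated only if their frequency vectors are within a bounded Euclidean distance. Such a ball fills a fraction $N^{-N/2+o(N)}$ of the frequency torus, so locating one harmonic takes $\frac N2\log N$ nats. The samples can carry at most $M\log(1+\rho)$ nats. We show that the harmonic structure wastes none of this Shannon capacity.

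The closest results concern sparse superposition codes [11] and the all-or-nothing transition in sparse regression [12]. There, the dictionary has independent Gaussian entries, and the proofs rely on that. Our dictionary is deterministic and has many short linear dependencies: any $I_n+1$ harmonics that differ only in the $n$th frequency are dependent. Tensor dictionaries have been proposed for random access in [13].

The plan of combining a sharp threshold with a conservation law comes from the work on Reed–Muller codes in [14]. Our variance estimate uses the hypercontractive method of [15], [16], and Lemma 2 is a version of the perturbation argument in [17]. The step specific to our problem is Proposition 2. It uses the random phases to show that harmonics that cannot be located are collectively as informative as a Gaussian signal.

### A. Organization

Section II states the known results that we use. Section III treats the geometry of random Khatri–Rao products. Section IV studies the information that the data carry about one harmonic. The main theorems are in Section V, followed by extensions in Section VI and conclusions in Section VII. The longer proofs are in the Appendix.

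### B. Notation and Preliminaries

Logarithms are natural, and $a^+=\max(a,0)$. We assume $2\le I_n\le\bar I$ for a fixed $\bar I$, and all limits are as $N\to\infty$. The constants $C,c>0$ do not depend on $N$. Put

$$M=\prod_n I_n,\qquad m=2M,\qquad H=\frac N2\log N .$$

Then $2^N\le M=e^{o(H)}$. We identify $\mathbb C^M$ with $\mathbb R^m$, with inner product $\langle\mathbf a,\mathbf b\rangle=\operatorname{Re}\mathbf a^*\mathbf b$. Matrices act on $\mathbb R^m$, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

A *unit harmonic* is a vector

$$\mathbf x=e^{\sqrt{-1}\varphi}\,\mathbf a_1\otimes\cdots\otimes\mathbf a_N,\qquad \mathbf a_n=I_n^{-1/2}\Big(e^{\sqrt{-1}\,\omega_n(i-(I_n+1)/2)}\Big)_{i=1}^{I_n}. \tag{2}$$

Let $\mathcal X$ be the set of these vectors. Since the centered indices may be half-integers, we draw $\varphi,\omega_1,\dots,\omega_N$ independently and uniformly modulo $4\pi$. Then $\mathbb E\mathbf x=0$ and $\mathbb E\mathbf x\mathbf x^T=\mathbf I/m$. The data are

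$$\mathbf y=\mathbf s+\sqrt u\,\mathbf w,\qquad \mathbf s=\sum_{f=1}^F\mathbf s_f,\qquad \mathbf s_f=c_f\mathbf x_f . \tag{3}$$

The $\mathbf x_f$ are independent random unit harmonics, and $\mathbf w$ is an independent standard Gaussian vector in $\mathbb R^m$. We write $\mathbf X=[\mathbf x_1\cdots\mathbf x_F]$.

The harmonics form a fixed number $K$ of *groups*. Group $k$ has $F_k$ members with a common magnitude $c_f>0$, and

$$\frac{F_kH}{M}\to\alpha_k\in(0,\infty),\qquad \frac{F_kc_f^2}{m}\to\rho_k\in(0,\infty). \tag{4}$$

Thus $F\asymp M/H$ and $c_f^2\asymp H$. For a set $T$ of groups, $\alpha(T)$ and $\rho(T)$ denote the corresponding sums, and $\rho=\sum_k\rho_k$. The main theorems take $u=1$, so that $\rho$ is the SNR. In the proofs, $u$ may have any positive limit. Estimators know the model and may be randomized.

*Definition 1:* A set of groups is *resolvable* if some estimator returns a list of scaled harmonics $\hat{\mathbf s}$, no longer than the total size of these groups, such that

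$$\min_{\hat{\mathbf s}}\|\mathbf s_f-\hat{\mathbf s}\|/c_f\to0$$

in probability for each $f$ in these groups. A group is *unresolvable* if every estimator that returns $e^{o(H)}$ unit harmonics $\hat{\mathbf x}$ has $\max_{\hat{\mathbf x}}|\hat{\mathbf x}^*\mathbf x_f|\to0$ in probability for each $f$ in the group.

Members of a group are exchangeable, so both notions describe all but a vanishing fraction of a group. The second allows lists of size $M^A$ for any fixed $A$.

Mutual information is denoted by $\mathcal I$. A prime denotes a *replica*: $\mathbf X'$ is drawn from the posterior law given $\mathbf y$, conditionally independently of $\mathbf X$, and $\mathbf w'=(\mathbf y-\mathbf s')/\sqrt u$. The pairs $(\mathbf X,\mathbf w)$ and $(\mathbf X',\mathbf w')$ are exchangeable.

## II. BACKGROUND RESULTS

*Theorem 1 (Gaussian Channel Identities [18], [19]):* Let $\mathbf s$ be any bounded random vector, and let $p$ be the density of $\mathbf y=\mathbf s+\sqrt u\,\mathbf w$. Put $\mathbf C=\operatorname{Cov}(\mathbf s\mid\mathbf y)$ and $e(u)=\mathbb E\operatorname{tr}\mathbf C$. Then

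$$\nabla\log p(\mathbf y)=\frac{\mathbb E[\mathbf s\mid\mathbf y]-\mathbf y}{u},\qquad \nabla^2\log p(\mathbf y)=\frac{\mathbf C-u\mathbf I}{u^2}, \tag{5}$$

$$\frac{d}{du}\mathcal I(\mathbf s;\mathbf y)=-\frac{e(u)}{2u^2},\qquad e'(u)=\frac{\mathbb E\|\mathbf C\|_{\mathrm F}^2}{u^2}. \tag{6}$$

*Theorem 2 (Hypercontractivity [20], [21]):* Let $P_t$ be the heat semigroup on a product of copies of a circle, with the uniform probability measure. After a rescaling of time that does not depend on the number of factors,

$$\|P_t\psi\|_2\le\|\psi\|_q,\qquad q=1+e^{-2t}.$$

The spectral theorem also gives, with $C$ independent of the number of factors,

$$\operatorname{Var}\psi\le\operatorname{Var}P_t\psi+Ct\,\mathbb E\|\nabla\psi\|^2. \tag{7}$$

*Theorem 3 (Matrix Chernoff Bound [22]):* Let $\mathbf B_f$ be independent positive semidefinite $m\times m$ matrices with $\|\mathbf B_f\|\le b$ and $\|\sum_f\mathbb E\mathbf B_f\|\le1$. For $\tau\ge e$,

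$$\mathbb P\Big(\Big\|\sum_f\mathbf B_f\Big\|\ge\tau\Big)\le m(e/\tau)^{\tau/b}.$$

We also use the Bernstein, Efron–Stein, Gaussian Poincaré, and Donsker–Varadhan inequalities [23], and the chain rules of information theory [24].

Finally, let $L$ be a log-likelihood ratio evaluated under the law in its numerator. Then $\mathbb Ee^{-L}\le1$. Since $e^{-L}-1+L\ge\frac13\min(L^2,|L|)$, we have

$$\mathbb E(-L)^+\le1,\qquad \mathbb E\min(L^2,|L|)\le3\,\mathbb EL. \tag{8}$$

## III. ON THE GEOMETRY OF RANDOM KHATRI–RAO PRODUCTS

Up to column scaling, $\mathbf X$ is a Khatri–Rao product of random Vandermonde matrices. The argument of [1] rests on the rank of such products. In the presence of noise, we need their metric properties.

Let $d_n$ be the distance modulo $2\pi$ between the $n$th frequencies of $\mathbf x,\tilde{\mathbf x}\in\mathcal X$, and put $d(\mathbf x,\tilde{\mathbf x})^2=\sum_nd_n^2$. The Dirichlet kernel satisfies $|\mathbf a_n^*\tilde{\mathbf a}_n|\le e^{-cd_n^2}$, so

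$$|\mathbf x^*\tilde{\mathbf x}|\le e^{-c\,d(\mathbf x,\tilde{\mathbf x})^2}. \tag{9}$$

In particular, resolving a harmonic determines its whole frequency vector with Euclidean error $o(1)$.

Put $r=\log N$. Two harmonics are *near* if their distance is at most $r$, and *far* otherwise. Far unit harmonics have correlation at most $\kappa=e^{-cr^2}$, which tends to zero faster than any power of $N$.

Let $\mathbf B_f=\sum_\theta(\partial_\theta\mathbf x_f)(\partial_\theta\mathbf x_f)^T$, where $\theta$ runs over the $N+1$ parameters of $\mathbf x_f$.

*Lemma 1:*

(a) For fixed $\tilde{\mathbf x}$, we have $\mathbb P(d(\mathbf x_f,\tilde{\mathbf x})\le2r)\le e^{-H+o(H)}$.

(b) A uniform grid in the parameters gives a set $\mathcal N\subset\mathcal X$ of $e^{H+o(H)}$ points that approximates every element of $\mathcal X$ within $1/r$ in norm.

(c) There is an event $\mathcal G$, whose complement has probability $O(M^{-A})$ for every fixed $A$, on which

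$$d(\mathbf x_f,\mathbf x_h)>2r\quad\text{for all }f\ne h, \tag{10}$$

$$\sup_{\mathbf x\in\mathcal X}\ \sum_{f:\ \mathbf x_f\text{ far from }\mathbf x}\langle\mathbf s_f,\mathbf x\rangle^2\le\rho+o(1), \tag{11}$$

$$\Big\|\sum_f\mathbf B_f\Big\|\le\frac{N}{\sqrt{\log N}}. \tag{12}$$

The proof is in the Appendix. The supremum in (11) matters, because we will apply the bound to harmonics that depend on the data. Whenever we use $\mathcal G$ inside an expectation, the integrand is bounded by a power of $M$, so the complement contributes $o(1)$.

## IV. INFORMATION ABOUT A SINGLE HARMONIC

Let $f$ belong to group $k$, and let $p_{-f}$ be the density of $\mathbf y-\mathbf s_f$. Define

$$\iota_f=\log\frac{p_{-f}(\mathbf y-\mathbf s_f)}{p(\mathbf y)},\qquad J_k=\mathbb E\iota_f=\mathcal I(\mathbf x_f;\mathbf y).$$

Thus $e^{\iota_f}$ is the posterior density of $\mathbf x_f$ with respect to its prior.

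Conditioning on other harmonics can only increase the information about $\mathbf x_f$, by independence. Condition on all of them, and round $\mathbf x_f$ to $\mathcal N$. This gives

$$J_k\le\mathcal I(\mathbf x_f;\mathbf s_f+\sqrt u\,\mathbf w)\le\log|\mathcal N|+\frac{c_f^2}{2ur^2}=H+o(H). \tag{13}$$

Put $\boldsymbol\Delta_f=\mathbb E[\mathbf s\mid\mathbf y,\mathbf x_f]-\mathbb E[\mathbf s\mid\mathbf y]$. The chain rule and Theorem 1 give the following facts.

- Deleting harmonic $f$ from the model lowers $\mathcal I(\mathbf X;\mathbf y)$ by $J_k$.
- Deleting a harmonic $h\ne f$ raises $J_k$ by $\mathcal I(\mathbf x_f;\mathbf x_h\mid\mathbf y)$.
- We have $\nabla_{\mathbf y}\iota_f=\boldsymbol\Delta_f/u$ and $dJ_k/du=-\mathbb E\|\boldsymbol\Delta_f\|^2/(2u^2)$.

Accordingly, define the *sensitivity* of group $k$ by

$$S_k=\mathbb E\|\boldsymbol\Delta_f\|^2+\sum_{h\ne f}\mathcal I(\mathbf x_f;\mathbf x_h\mid\mathbf y).$$

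For a small fixed $\delta>0$, a *$\delta$-easier model* is obtained by deleting at most $\delta F$ harmonics from each group and lowering $u$ by at most $\delta$. Its data can be turned into data of the original model by adding independent harmonics and noise. We pass to subsequences, when needed, so that the parameters of such models converge.

*Lemma 2:* There is a $\delta$-easier model whose sensitivities are at most $C\delta^{-1}(H-J_k+o(H))$ for all $k$. Here, $J_k$ refers to the original model.

*Proof:* Let $\ell=\lfloor\delta F\rfloor$. Choose the numbers of deletions independently and uniformly from $\{0,\dots,\ell-1\}$. Independently, choose the decrease of $u$ uniformly from $[0,\delta]$.

In every $\delta$-easier model, $\mathcal I(\mathbf x_f;\mathbf y)$ lies between the original $J_k$ and the bound (13). Let $V_k$ be the length of this interval. Integration in $u$ bounds the average of $\mathbb E\|\boldsymbol\Delta_f\|^2$ by $CV_k/\delta$. For $h$ in a given group, telescoping over the deletions from that group bounds the average of $\mathcal I(\mathbf x_f;\mathbf x_h\mid\mathbf y)$ by $V_k/\ell$. Hence the average of $S_k$ is at most $CV_k/\delta$. Markov's inequality gives one choice that works for all $K$ groups. ∎

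*Definition 2:* A group is *masked* if, for some fixed $\varepsilon>0$, its members satisfy

$$\mathbb E\big(\iota_f-(1-\varepsilon)H\big)^+=o(H). \tag{14}$$

*Lemma 3:* A masked group stays masked when independent harmonics or noise are added. For any estimated list of size $e^{o(H)}$, a member of a masked group is near the list with probability $o(1)$. In particular, a masked group is unresolvable.

*Proof:* The old value of $\iota_f$ minus the new one is a log-likelihood ratio. By (8), the left side of (14) increases by at most one.

Next, (14) implies $\iota_f\le(1-\varepsilon/2)H$ with probability $1-o(1)$. By Lemma 1(a), the harmonics near the list have prior probability at most $e^{-H+o(H)}$. Those among them that satisfy this bound on $\iota_f$ therefore have posterior probability at most $e^{-\varepsilon H/2+o(H)}$. The last assertion follows from (9). ∎

The next two propositions are proved in the Appendix. The first says that almost all members of a group receive the same amount of information.

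*Proposition 1:* If $S_k=O(H)$, then $\mathbb E|\iota_f-J_k|=o(H)$ for $f$ in group $k$. If, in addition, $\limsup J_k/H<1$, then group $k$ is masked.

*Proposition 2:* If every group is masked, then

$$\mathcal I(\mathbf X;\mathbf y)\ge M\log(1+\rho/u)-o(M).$$

Even $J_k=H-o(H)$ leaves room for $e^{o(H)}$ candidates for each harmonic. The following result removes this ambiguity.

*Proposition 3:* Let $R$ be a set of groups with $S_k=o(H)$, and suppose that all other groups are masked. Then $R$ is resolvable.

*Proof:* The estimator draws a replica and returns its components in the groups of $R$. We write $f\in R$ when harmonic $f$ belongs to one of these groups. For such $f$,

$$c_f^2-\sum_h\mathbb E\langle\mathbf s_f,\mathbf s_h'\rangle=\mathbb E\langle\mathbf s_f,\boldsymbol\Delta_f\rangle=o(H), \tag{15}$$

since the middle expression is at most $c_f\sqrt{S_k}$ in absolute value.

Let $\chi(\mathbf a,\mathbf b)$ equal $\langle\mathbf a,\mathbf b\rangle$ for far harmonics and zero for near ones. For $h\ne f$, the uniform phase of $\mathbf x_h$ gives $\mathbb E\chi(\mathbf s_f,\mathbf s_h)=0$. The relative entropy of the law of $(\mathbf x_f,\mathbf x_h,\mathbf y)$ with respect to that of $(\mathbf x_f,\mathbf x_h',\mathbf y)$ is $\mathcal I(\mathbf x_f;\mathbf x_h\mid\mathbf y)$. It bounds $\int(\sqrt{dP}-\sqrt{dQ})^2$ for these two laws $P,Q$. By Cauchy–Schwarz,

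$$|\mathbb E\chi(\mathbf s_f,\mathbf s_h')|^2\le2\,\mathcal I(\mathbf x_f;\mathbf x_h\mid\mathbf y)\,\Big(\mathbb E\chi(\mathbf s_f,\mathbf s_h)^2+\mathbb E\chi(\mathbf s_f,\mathbf s_h')^2\Big).$$

By (11), applied to $\mathbf X$ and to $\mathbf X'$, the last factor sums over $h$ to $O(H)$. A second application of Cauchy–Schwarz gives

$$\sum_{h\ne f}|\mathbb E\chi(\mathbf s_f,\mathbf s_h')|\le C\sqrt{S_kH}=o(H).$$

The term $h=f$ is at most $c_f^2\kappa=o(1)$. Thus (15) remains true when only near pairs are kept.

By (10), with overwhelming probability the near pairs form a partial matching between $\mathbf X$ and $\mathbf X'$. By Lemma 3, with the roles of $\mathbf X$ and $\mathbf X'$ exchanged, the expected number of matched indices $h\notin R$ is $o(F)$. Discard those pairs, and let $\mathcal M$ be the remaining matching between indices in $R$. Summing (15) gives

$$\mathbb E\sum_{(f,h)\in\mathcal M}\langle\mathbf s_f,\mathbf s_h'\rangle=\sum_{f\in R}c_f^2-o(FH).$$

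Expanding the squares, we obtain

$$\mathbb E\Big[\sum_{(f,h)\in\mathcal M}\|\mathbf s_f-\mathbf s_h'\|^2+\sum_{f\in R\text{ unmatched}}c_f^2\Big]=o(FH).$$

Since $c_f^2\asymp H$, the claim follows. ∎

## V. RESOLUTION CAPACITY

For $T\subseteq\{1,\dots,K\}$, put

$$\Psi(T)=\alpha(T^c)+\log\big(1+\rho(T)\big).$$

*Theorem 4:* In the model (2)–(4), with $u=1$, bounded $I_n$, and $N\to\infty$,

$$\frac1M\,\mathcal I(\mathbf X;\mathbf y)\to\min_T\Psi(T). \tag{16}$$

By scaling, the same holds at noise level $u$ with $\rho_k/u$ in place of $\rho_k$.

*Proof:* Let $\mathbf X_T$ collect the harmonics in the groups of $T$. We have

$$\mathcal I(\mathbf X;\mathbf y)=\mathcal I(\mathbf X_{T^c};\mathbf y)+\mathcal I(\mathbf X_T;\mathbf y\mid\mathbf X_{T^c}). \tag{17}$$

The first term is at most $M\alpha(T^c)+o(M)$ by the chain rule and (13). The second is at most $M\log(1+\rho(T))+o(M)$ by the capacity bound for the Gaussian channel. This proves the upper bound.

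For the lower bound, we use induction on $K$, the case $K=0$ being trivial. Fix $\delta$, and pass to the model of Lemma 2, in which every $S_k$ is $O(H)$. By (6) and (13), both sides of (16) change by $O(\delta)$. Along a subsequence, every $J_k/H$ has a limit, which is at most one.

Suppose that all these limits are below one. By Proposition 1, every group is masked. Proposition 2 then gives the lower bound $\Psi(\{1,\dots,K\})-O(\delta)$.

Otherwise, $J_k/H\to1$ for some $k$. Apply (17) with $T^c=\{k\}$. Since the harmonics are independent, the first term is at least $F_kJ_k$. The second is the mutual information of the model without group $k$. The induction hypothesis gives the lower bound $\min_{T\not\ni k}\Psi(T)-O(\delta)$.

Letting $\delta\to0$ completes the proof. ∎

*Theorem 5:* Under the assumptions of Theorem 4, suppose that $\Psi$ has a unique minimizer $T$. Then $T^c$ is resolvable, and every group in $T$ is unresolvable. Moreover,

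$$\frac1m\,\mathbb E\big\|\mathbf s-\mathbb E[\mathbf s\mid\mathbf y]\big\|^2\to\frac{\rho(T)}{1+\rho(T)}. \tag{18}$$

*Proof:* The set $T$ remains the unique minimizer under small changes of the parameters. With the magnitudes held fixed, $\mathcal I(\mathbf X;\mathbf y)$ is concave in $F_k$, with increments $J_k$. Slopes of convergent concave functions converge wherever the limit is differentiable. We may therefore differentiate (16) in $\alpha_k$, keeping $\rho_k/\alpha_k$ fixed:

$$\frac{J_k}{H}\to\begin{cases}1,&k\notin T,\\[2pt] \dfrac{\rho_k}{\alpha_k(1+\rho(T))},&k\in T.\end{cases} \tag{19}$$

For $k\in T$, comparison of $T$ with $T\setminus\{k\}$ gives

$$\alpha_k\ge\log\frac{1+\rho(T)}{1+\rho(T)-\rho_k}>\frac{\rho_k}{1+\rho(T)}.$$

Hence the second limit in (19) is below one. These conclusions also hold in all sufficiently close models.

Take the $\delta$-easier model of Lemma 2, with $\delta$ small. By Proposition 1, the groups in $T$ are masked there. By Lemma 3, they are masked, and hence unresolvable, in the original model.

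Next, add $\lceil2\delta F\rceil$ harmonics to each group and raise $u$ to $1+\delta$. Apply Lemma 2 to this enlarged model. By (19), the resulting model has $S_k=o(H)$ for all $k\notin T$. For small $\delta$, its data can still be simulated from the original data by adding harmonics and noise. The groups in $T$ are therefore masked in it, and Proposition 3 resolves $T^c$.

The list so obtained is too long by a fraction $O(\delta)$. Discarding the excess at random loses a given harmonic with probability $O(\delta)$. Letting $\delta\to0$ sufficiently slowly proves resolvability in the original model.

Finally, (6) shows that $\mathcal I(\mathbf X;\mathbf y)$ is concave in $1/u$, with derivative $e(u)/2$. Differentiating (16) in $1/u$ gives (18). ∎

The case $K=1$ is the threshold (1).

*Corollary 1:* Under the assumptions of Theorem 4, suppose that all harmonics have the same power and $FN\log N/(2M)\to\alpha\in(0,\infty)$. They are resolvable if $\alpha<\log(1+\rho)$ and unresolvable if $\alpha>\log(1+\rho)$.

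*Remark 1:* The empty set is the unique minimizer of $\Psi$ exactly when

$$\alpha(T)<\log\big(1+\rho(T)\big)\quad\text{for all }T\ne\emptyset.$$

This is the interior of the capacity region of the Gaussian multiple-access channel [24], with $\alpha_k$ as the rate of user $k$.

*Remark 2:* The right side of (18) is the error of the Wiener filter for a white signal of power $\rho(T)$. Thus, above the threshold of Corollary 1, the harmonic structure is asymptotically of no use even for denoising.

## VI. COMMENTS AND EXTENSIONS

### A. Nonexponential Dimensions

Call dimension $n$ *unstructured* if $\mathbf a_n$ in (2) is instead uniform on the unit sphere of $\mathbb C^{I_n}$. If all dimensions are unstructured, (3) is the noisy canonical polyadic, or PARAFAC, model. Put $D_n=2(I_n-1)$ for an unstructured dimension and $D_n=1$ for an exponential one.

*Theorem 6:* Let any subset of the dimensions be unstructured, still with $2\le I_n\le\bar I$ and $N\to\infty$. Then Theorems 4 and 5 hold with $H=\frac12(\sum_nD_n)\log N$.

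For example, for $I\times\cdots\times I$ tensors with equal-power random components, the threshold rank is

$$\frac{I^N\log(1+\rho)}{(I-1)N\log N}.$$

*Proof:* The proofs use the law of $\mathbf x_f$ only through Lemma 1, Theorem 2 with (7), the uniform phase, the identity $\mathbb E\mathbf x\mathbf x^T=\mathbf I/m$, and invariance under a group of unitary maps that is transitive on $\mathcal X$. The last three properties are clear.

On a sphere, use only the $D_n$ real tangent directions that are complex-orthogonal to $\mathbf a_n$. Let them define the gradient, the matrices $\mathbf B_f$, and the heat semigroup. For this gradient, the Sobolev inequality on the complex sphere [25] gives

$$\|\psi\|_b^2\le\|\psi\|_2^2+C\,\mathbb E\|\nabla\psi\|^2,\qquad b=\frac{2I_n}{I_n-1}.$$

If $\|\psi\|_2=1$, Jensen's inequality then yields

$$\mathbb E\,\psi^2\log\psi^2\le\frac b{b-2}\log\|\psi\|_b^2\le C\,\mathbb E\|\nabla\psi\|^2.$$

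This logarithmic Sobolev inequality tensorizes and implies Theorem 2 [20]. Inequality (7) is unchanged.

For Lemma 1, put $d_n=\arccos|\mathbf a_n^*\tilde{\mathbf a}_n|$ in an unstructured dimension. This is a metric on a projective space of real dimension $D_n$, and (9) holds. Also, $\mathbb Ee^{-\lambda d_n^2}\le C\lambda^{-D_n/2}$, which gives (a) as in the Appendix. For (b), replace the grid by a net of mesh $c/(r\sqrt N)$ in each factor, together with a net for the overall phase. The chosen tangent vectors of $\mathbf x_f$ are mutually orthogonal and of bounded norm, and $\|\mathbb E\mathbf B_f\|\le CN/m$. The proof of (c) therefore applies unchanged. ∎

### B. Fourier-Based Estimation

The estimator of Theorem 5 samples from the posterior law. In part of the range, it suffices to threshold the Fourier transform on the grid $\mathcal N$, which takes $M^{O(\log\log M)}$ operations.

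*Proposition 4:* In the setting of Corollary 1, let $c_0$ be the common magnitude, and suppose that $\alpha<\rho/(1+\rho)$. For every sufficiently small fixed $\varepsilon>0$, the set

$$\{\mathbf x\in\mathcal N:\langle\mathbf y,\mathbf x\rangle\ge(1-\varepsilon)c_0\}$$

has the following properties with probability $1-o(1)$. Each of its points satisfies $\langle\mathbf x,\mathbf x_f\rangle\ge1-2\varepsilon$ for some $f$, and it contains such a point for every $f$.

The proof is in the Appendix. The ratio of $\rho/(1+\rho)$ to $\log(1+\rho)$ tends to one as $\rho\to0$, so this method is nearly optimal at low SNR.

## VII. CONCLUSIONS

For random undamped harmonics in many dimensions, with boundedly many samples per dimension, the number that can be resolved at a fixed SNR is determined by Shannon capacity. The same holds for random complex tensors of growing order.

The results are asymptotic, and we have not estimated how large $N$ must be for (1) to be accurate. We have not treated damping or an SNR that grows with $N$. We also do not know whether an efficient estimator exists in the range $\rho/(1+\rho)<\alpha<\log(1+\rho)$.

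## APPENDIX

*Proof of Lemma 1:* For (a), we have $\mathbb Ee^{-\lambda d_n^2}\le C\lambda^{-1/2}$. Markov's inequality with $\lambda=N/r^2$ bounds the probability by

$$e^{4N}C^N(N/r^2)^{-N/2}=e^{-H+o(H)}.$$

Because the sample indices in (2) are centered, the $N+1$ vectors $\partial_\theta\mathbf x$ are mutually orthogonal. Their norms are at most $\bar I$. The parameterization is thus $\bar I$-Lipschitz, and a grid of mesh $c/(r\sqrt N)$ proves (b).

For (c), property (10) follows from (a) and a union bound over $F^2=e^{o(H)}$ pairs.

The sum in (11) is at most

$$Q(\mathbf x)=\sum_fc_f^2\min\big(\langle\mathbf x_f,\mathbf x\rangle^2,\kappa^2\big).$$

For fixed $\mathbf x$, the terms are independent and lie in $[0,CH\kappa^2]$. Their total mean is at most $\sum_fc_f^2/m=\rho+o(1)$. By Bernstein's inequality, $Q(\mathbf x)$ exceeds its mean by $1/N$ with probability at most

$$\exp\big(-c/(N^2H\kappa^2)\big)\le e^{-N^3}$$

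for large $N$. The function $Q$ is $O(M)$-Lipschitz, and $\mathcal X$ has an $M^{-2}$-net of size $e^{O(N^2)}$. A union bound proves (11).

Finally, $\|\mathbf B_f\|\le\bar I^2$ and $\|\mathbb E\mathbf B_f\|\le(N+1)\bar I^2/m$. Hence $\|\sum_f\mathbb E\mathbf B_f\|=O(1/\log N)$. By Theorem 3, (12) fails with probability at most $m\exp(-cN\sqrt{\log N})$. Since $\log M=O(N)$, all three failure probabilities are as small as claimed. ∎

*Proof of Proposition 1:* We first truncate $\iota_f$. Let $\iota^\circ$ be its analog when all other harmonics are known. Then $\iota^\circ-\iota_f$ is a log-likelihood ratio. With $\tilde{\mathbf s}$ an independent copy of $\mathbf s_f$, Jensen's inequality gives

$$\iota^\circ=-\log\mathbb E_{\tilde{\mathbf s}}\exp\Big(-\frac{\|\mathbf s_f-\tilde{\mathbf s}\|^2}{2u}-\frac{\langle\mathbf w,\mathbf s_f-\tilde{\mathbf s}\rangle}{\sqrt u}\Big)\le\frac{c_f^2}{u}+\frac{\langle\mathbf w,\mathbf s_f\rangle}{\sqrt u}.$$

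Choose a constant $A$ with $AH\ge c_f^2/u$, and let $\phi$ be $\iota_f$ clipped to $[0,AH]$. By (8), $\mathbb E|\iota_f-\phi|=O(\sqrt H)$. It suffices to prove that $\operatorname{Var}\phi=o(H^2)$.

Translations of the parameters act on the data by unitary maps. They preserve the model and are transitive on $\mathcal X$. We may therefore fix $\mathbf x_f$ without changing any of the expectations below. Then $\phi$ is a function of $\mathbf w$ and of the parameters of the other harmonics, on which it depends through $\mathbf y$.

Put $\psi=\mathbb E_{\mathbf w}\phi$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\phi\le\operatorname{Var}\psi+\mathbb E\|\boldsymbol\Delta_f\|^2/u=\operatorname{Var}\psi+O(H). \tag{20}$$

By the chain rule and (12),

$$\mathbb E\|\nabla\psi\|^2\le\frac1{u^2}\,\mathbb E\sum_{h\ne f}c_h^2\langle\boldsymbol\Delta_f,\mathbf B_h\boldsymbol\Delta_f\rangle\le\frac{CNH^2}{\sqrt{\log N}}. \tag{21}$$

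For $h\ne f$, let $\iota_{f|h}$ be the value of $\iota_f$ in the model with $h$ deleted, computed from $\mathbf y-\mathbf s_h$. Let $\phi_h$ be its clipped version. As a function of the noise and the harmonics, $\phi_h$ does not depend on $\mathbf x_h$.

The difference $L_h=\iota_{f|h}-\iota_f$ is a log-likelihood ratio with mean $\mathcal I(\mathbf x_f;\mathbf x_h\mid\mathbf y)$. This mean is the same for all $h\ne f$ in a group, and each group has size of order $F$. Hence $\mathbb EL_h\le CH/F$.

We have $|\phi-\phi_h|\le\min(|L_h|,AH)$. Split according to whether $|L_h|\le1$, and apply (8). For $1\le q\le2$, this gives

$$\|\phi-\phi_h\|_q\le(CH/F)^{1/2}+(CH^2/F)^{1/q}.$$

Now take $q=1+e^{-2t}$, so that $2/q-1=\tanh t$. The function $P_t\mathbb E_{\mathbf w}\phi_h$ does not depend on harmonic $h$. The Efron–Stein inequality and Theorem 2 therefore yield

$$\begin{aligned}\operatorname{Var}P_t\psi&\le\sum_{h\ne f}\big\|P_t\mathbb E_{\mathbf w}(\phi-\phi_h)\big\|_2^2\le\sum_{h\ne f}\|\phi-\phi_h\|_q^2\\ &\le CH+CH^2\,(CH^2/F)^{\tanh t}.\end{aligned} \tag{22}$$

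Choose $t=(\log N)^{1/4}/N$. Since $F/H^2\ge e^{cN}$, the right side of (22) is $o(H^2)$. By (21), so is $t\,\mathbb E\|\nabla\psi\|^2$. The result follows from (7) and (20). ∎

*Proof of Proposition 2:* Let $u_0$ be the given noise level, fix a large $U$, and consider $u\in[u_0,U]$. By the proof of Lemma 3, (14) holds uniformly on this interval, with one $\varepsilon$ for all groups. All estimates below are uniform in $u$. Put $\mathbf v_f=\sqrt{-1}\,\mathbf s_f$, the derivative of $\mathbf s_f$ with respect to its phase $\varphi_f$.

*Step 1: A bound on the score.* The replica noise $\mathbf w'$ is standard Gaussian, and $\mathcal I(\mathbf w';\mathbf x_f)\le\mathcal I(\mathbf y;\mathbf x_f)=O(H)$. The Donsker–Varadhan inequality gives

$$\tfrac14\,\mathbb E\langle\mathbf w',\mathbf x_f\rangle^2\le\mathcal I(\mathbf w';\mathbf x_f)+\tfrac12\log2 .$$

The same holds with $\sqrt{-1}\,\mathbf x_f$ in the inner product. By (5), $\nabla\log p(\mathbf y)=-\mathbb E[\mathbf w'\mid\mathbf y]/\sqrt u$. Jensen's inequality now yields

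$$\mathbb E\langle\nabla\log p(\mathbf y),\mathbf s_f\rangle^2+\mathbb E\langle\nabla\log p(\mathbf y),\mathbf v_f\rangle^2=O(H^2). \tag{23}$$

*Step 2: A truncation that does not depend on the phase.* Regard $\zeta=\iota_f-(1-\varepsilon)H$ as a function of $\varphi_f$, with the noise and all other parameters fixed. Then $\mathbf y-\mathbf s_f$ is fixed, so $\partial_{\varphi_f}\zeta=-\langle\nabla\log p(\mathbf y),\mathbf v_f\rangle$. Averaging over an arc of length $\eta<1$ around a maximum point gives

$$\max_{\varphi_f}\zeta^+\le C\eta^{-1}\,\mathbb E_{\varphi_f}\zeta^++C\eta^{1/2}\big(\mathbb E_{\varphi_f}(\partial_{\varphi_f}\zeta)^2\big)^{1/2}.$$

Take expectations, use (14) and (23), and let $\eta\to0$ slowly. We get $\mathbb E\max_{\varphi_f}\zeta^+=o(H)$.

Let $z_f$ be the indicator of the event $\max_{\varphi_f}\iota_f\le(1-\varepsilon/2)H$. Then $z_f$ does not depend on $\varphi_f$, and $\mathbb Ez_f\to1$. Define

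$$\boldsymbol\Sigma=\mathbb E\Big[\sum_fz_f\mathbf v_f\mathbf v_f^T\ \Big|\ \mathbf y\Big].$$

It satisfies $\mathbb E\operatorname{tr}\boldsymbol\Sigma=\rho m+o(M)$.

*Step 3: The matrix $\boldsymbol\Sigma$ is nearly scalar.* In terms of a replica,

$$\mathbb E\|\boldsymbol\Sigma\|_{\mathrm F}^2=\mathbb E\sum_{f,h}z_fz_h'\langle\mathbf s_f,\mathbf s_h'\rangle^2 .$$

By (11), far pairs contribute at most $(\rho+o(1))\sum_hc_h^2=\rho^2m+o(M)$.

If $z_h'=1$, the posterior density at $\mathbf x_h'$ is at most $e^{(1-\varepsilon/2)H}$. By Lemma 1(a), conditionally on $(\mathbf X,\mathbf y)$, the probability that $z_h'=1$ and $\mathbf x_h'$ is near $\mathbf x_f$ is at most $e^{-\varepsilon H/2+o(H)}$. Since $F^2H^2=e^{o(H)}$, near pairs contribute $o(1)$. Together with the value of the trace, this proves

$$\mathbb E\|\boldsymbol\Sigma-\rho\mathbf I\|_{\mathrm F}^2=o(M). \tag{24}$$

*Step 4: Integration over the phases.* By periodicity, $\mathbb E[z_f\,\partial_{\varphi_f}^2\log p(\mathbf y)]=0$. Since $\partial_{\varphi_f}^2\mathbf s_f=-\mathbf s_f$, (5) turns this into

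$$\mathbb E\,z_f\langle\mathbf v_f,(\mathbf C-u\mathbf I)\mathbf v_f\rangle=u^2\,\mathbb E\,z_f\langle\nabla\log p(\mathbf y),\mathbf s_f\rangle .$$

By (23) and Cauchy–Schwarz, removing $z_f$ on the right changes that side by $o(H)$. Also, (5) gives $\mathbb E\langle\nabla\log p(\mathbf y),\mathbf s\rangle=-e(u)/u$. Summing over $f$, we obtain

$$\mathbb E\operatorname{tr}(\mathbf C\boldsymbol\Sigma)=u\rho m-u\,e(u)+o(M).$$

By (24), the left side differs from $\rho\,e(u)$ by at most $o(\sqrt M)\,(\mathbb E\|\mathbf C\|_{\mathrm F}^2)^{1/2}$. Therefore,

$$e(u)\ge\frac{u\rho m}{u+\rho}-o(M)-o(\sqrt M)\,\big(\mathbb E\|\mathbf C\|_{\mathrm F}^2\big)^{1/2}. \tag{25}$$

By (6), $\int_{u_0}^U\mathbb E\|\mathbf C\|_{\mathrm F}^2\,du\le U^2e(U)=O(M)$. The last term in (25) thus integrates to $o(M)$. Using (6) again, the mutual information at noise level $u_0$ is at least

$$\int_{u_0}^U\frac{e(u)}{2u^2}\,du\ge M\log\Big(1+\frac\rho{u_0}\Big)-M\log\Big(1+\frac\rho U\Big)-o(M).$$

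Letting $U\to\infty$ completes the proof. ∎

*Proof of Proposition 4:* Put

$$Z(\mathbf x)=\langle\mathbf w,\mathbf x\rangle+\sum_{f:\ \mathbf x_f\text{ far from }\mathbf x}\langle\mathbf s_f,\mathbf x\rangle .$$

For fixed $\mathbf x$, the contributions of the harmonics are independent and symmetric. They are bounded by $c_0\kappa$ and have total variance at most $\rho+o(1)$. Hence $\log\mathbb Ee^{\lambda Z(\mathbf x)}\le\lambda^2(1+\rho+o(1))/2$ for $|\lambda|\le c_0$. Since $c_0^2\sim2\rho H/\alpha$, for fixed $0<a\le1$ we get

$$\mathbb P\big(|Z(\mathbf x)|\ge ac_0\big)\le\exp\Big(-\frac{a^2\rho}{\alpha(1+\rho)}H+o(H)\Big). \tag{26}$$

For small $\varepsilon$, a union bound shows that $|Z|<(1-\varepsilon)c_0$ on all of $\mathcal N$, with probability $1-o(1)$.

The grid cells of the points near a given harmonic lie within distance $2r$ of it. By Lemma 1(a), there are only $e^{o(H)}$ such points. For the points near $\mathbf x_f$, (26) also holds conditionally on $\mathbf x_f$. Another union bound gives $|Z|\le\varepsilon c_0/2$ at every grid point that is near some harmonic.

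By (10), a grid point $\mathbf x$ is near at most one harmonic. Thus $\langle\mathbf y,\mathbf x\rangle$ equals $Z(\mathbf x)$ if it is near none, and $c_0\langle\mathbf x_f,\mathbf x\rangle+Z(\mathbf x)$ if it is near $\mathbf x_f$. This proves the first assertion. The second follows from Lemma 1(b). ∎
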